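# Approximating Monotone Cascades in Any Fixed Dimension with Exact Feasibility: From Heated Oil Pipelines to General Dynamic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a heated oil pipeline the temperature influences the head, while the head does not influence the temperature. We show that this one-way, order-preserving structure suffices for near-optimal control with any fixed number of state variables. Every such *monotone cascade* has a deterministic quasi-polynomial time approximation scheme whose output satisfies all state constraints exactly. The transitions are black boxes, with no convexity, continuity or bound on the numbers. The proof rests on an entropy argument: if each control may be strengthened at a small relative cost, quasi-polynomially many states suffice. For the pipeline model of Yang, Huang, Dai and Li, the scheme handles variable friction heat, nonconvex friction and nonlinear pump and furnace efficiencies together. In that generality a fully polynomial scheme is impossible unless P = NP.

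## 1. Introduction

Waxy crude oil is pumped and reheated at stations along its pipeline. Heating lowers the viscosity and so saves pumping energy downstream. The operator looks for the cheapest combination of fuel and electricity that respects temperature and pressure limits at every point. These are safety limits, so a scheme that nearly satisfies them is not a solution.

Yang et al. (2019) modeled this heated oil pipeline (HOP) problem as a mixed integer nonlinear program. They proved that a convex relaxation has the same value as the continuous one once the temperature bounds are tightened, and obtained a finite branch-and-bound method. They left open what can be done when friction heat is variable, when the friction law lacks their assumptions, or when efficiencies are nonlinear. Global optimization of related thermo-hydraulic models remains an active subject (Pfetsch et al. 2026).

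The HOP problem is a dynamic program with two real state variables, both under hard constraints at every stage. The general theory of approximation schemes stops short of this situation. The state trimming of Ibarra and Kim (1975), systematized by Woeginger (2000), typically keeps one coordinate exact and lets the others drift. The framework of Halman et al. (2014) has a scalar state, and Halman and Nannicini (2018) showed that a two-dimensional convex analogue has no polynomial time scheme in the oracle model. In fixed dimension, Chen et al. (2014) gave a pseudo-polynomial additive scheme under discrete convexity. Bienstock and Muñoz (2018) treated polynomial programs of bounded treewidth, allowing small constraint violations. Exact feasibility is available for the multidimensional knapsack problem (Frieze and Clarke 1984), but that argument needs a bounded number of linear constraints.

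This paper makes three contributions.

- Firstly, we give a quasi-polynomial time approximation scheme with exact feasibility for all monotone cascades of fixed dimension $d$, on paths and on rooted trees (Theorems 2 and 5). We know of no earlier such scheme, even for $d=2$.
- Secondly, we prove the structural fact behind it. The exponentially many reachable states can be rounded *upward* to a small set at almost no cost (Theorems 3 and 4).
- Thirdly, we show that the HOP problem, with its two-sided bounds, is a cascade with $d=2$ (Theorem 1). This covers all three extensions above, provided that hotter oil stays at least as hot and meets no more friction.

Several ingredients have precedents. Monotone systems and their cascades are standard in control theory (Angeli and Sontag 2003). Meka and Zuckerman (2013) compressed ordered state spaces with an error measured in probability. Our outer recursion follows Savitch (1970) and Chekuri and Pál (2005). Choosing a random scale by the entropy chain rule is a familiar device; see, for example, Raghavendra and Tan (2012).

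Section 2 states the pipeline model and its hardness. Section 3 defines cascades and proves the equivalence. Section 4 develops the algorithm, and Section 5 lists open questions. All proofs are in the Appendix. We write $\log$ for $\log_2$.

## 2. The Pipeline Model with a Hardness Result

### 2.1. Model, Assumptions and Notation

The line has $n\ge2$ sections, each consisting of a station and a pipe with $m_j$ segments. Oil reaches station $j$ with temperature $T_j$ and head $H_j$, where $T_1,H_1$ are given. The furnaces add $\Delta T_j$, the pumps add a head $\Delta H_j$ from a set $\mathcal P_j$, and a regulator may discard head:

$$u_j=T_j+\Delta T_j,\quad 0\le \Delta T_j\le\overline{\Delta T}_j,\quad H_j^{out}\le H_j+\Delta H_j,\quad \Delta H_j\in\mathcal P_j. \tag{1}$$

After $r$ segments the temperature is $\tau_{jr}(u_j)$ and the accumulated head loss is $G_{jr}(u_j)$, with $\tau_{j0}(u)=u$ and $G_{j0}=0$. Finite bounds are imposed for $r=0,\dots,m_j$:

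$$\underline T_{jr}\le\tau_{jr}(u_j)\le\overline T_{jr},\qquad \underline H_{jr}\le H_j^{out}-G_{jr}(u_j)\le\overline H_{jr}. \tag{2}$$

With $\tau_j=\tau_{jm_j}$ and $G_j=G_{jm_j}$, the sections are linked by

$$T_{j+1}=\tau_j(u_j),\qquad H_{j+1}=H_j^{out}-G_j(u_j). \tag{3}$$

The problem is

$$\text{(HOP)}\qquad \min\ \sum_{j=1}^n\big[C_j^F(\Delta T_j)+C_j^P(\Delta H_j)\big]\quad\text{s.t. (1)–(3)}.$$

**Assumption 1.**

(i) Each $\tau_{jr}$ is continuous and nondecreasing. Each segment loss $G_{jr}-G_{j,r-1}$ is continuous and nonincreasing.

(ii) Costs are nonnegative, $C_j^F$ is nondecreasing, and the idle choices $\Delta T_j=0$ and $\Delta H_j=0$ are available at no cost.

(iii) For each budget, the largest affordable $\Delta T_j$ and the largest affordable $\Delta H_j$ exist and can be computed. The functions in (i) can be evaluated, and monotone scalar inequalities in them can be solved. Each of these counts as one operation.

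Start-up charges, furnace capacities, unequal pumps and load-dependent efficiencies are all allowed. So is friction heat. With a friction heat proportional to the friction $F$, the segment equation of Yang et al. takes the form

$$T_{out}=aT_{in}+b+\kappa F(\theta),\qquad \theta=\tfrac13T_{in}+\tfrac23T_{out}, \tag{4}$$

where $0<a\le1$ and $\kappa\ge0$. The segment loses the head $F(\theta)$ plus its elevation difference. Their theory treats $\kappa=0$ and convex $F$.

**Proposition 1.** *Suppose that on every segment $F:\mathbb R\to\mathbb R$ is continuous and nonincreasing, and $3a\theta+\kappa F(\theta)$ is nondecreasing in $\theta$. Then Assumption 1(i) holds.*

The last condition says that oil entering a segment hotter does not leave it colder. It is automatic when $\kappa=0$.

### 2.2. A Hardness Result

**Proposition 2.** *Consider (HOP) with linear friction, no pumps, and furnaces that cost 1 when lit. It has no fully polynomial time approximation scheme unless P = NP. It has no scheme with running time $g(1/\varepsilon)\cdot(\text{input size})^{O(1)}$, for any computable $g$, unless FPT = W[1].*

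This is the obstruction known for the two-dimensional knapsack problem (Kulik and Shachnai 2010), with temperature and head as the two dimensions.

## 3. Monotone Cascades and Their Equivalence with the Pipeline Model

### 3.1. The Cascade Model

There are $n\ge2$ stages. States lie in $(\mathbb R\cup\{-\infty\})^d$, ordered componentwise, and $s_0$ is given. Stage $t$ has the following data:

- a partially ordered set of at most $A$ actions, with rational costs $c_t\ge0$;
- a transition map $\Phi_t$;
- an upward closed set $\mathcal U_t$ of permitted states.

A *control* $x$ selects one action per stage, and controls are compared stage by stage. The problem is

$$\text{(MC)}\qquad\min\ c(x)=\sum_t c_t(x_t)\quad\text{s.t.}\quad s_t=\Phi_t(s_{t-1},x_t)\in\mathcal U_t,\quad t=1,\dots,n.$$

We call (MC) a *monotone cascade* if the following holds.

**Assumption 2.**

(i) $\Phi_t$ is nondecreasing in the state and in the action.

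(ii) Component $i$ of $\Phi_t$ depends only on the action and on components $1,\dots,i$ of the state.

(iii) Any two actions $a,b$ of a stage have an upper bound $a\vee b$ with $c_t(a\vee b)\le c_t(a)+c_t(b)$.

Condition (iii) holds whenever the actions are totally ordered, or are sets of purchased items. The maps $\Phi_t$ and the sets $\mathcal U_t$ are accessed only through evaluations and membership tests.

One example is the covering knapsack problem in $d$ dimensions with requirements on every prefix. Another is lot sizing for $d$ co-products, with arbitrary monotone decay of stock, disposal above storage limits, and no shortages.

**Remark 1.** Without (i), feasibility is NP-hard for $d=1$: accumulate a subset sum and test it for equality at the end. Without (iii), it is NP-hard for $d=2$: add each number of a Partition instance to one of the two coordinates. If $d$ is part of the input, (MC) contains Set Cover, which has no constant-factor approximation unless P = NP (Dinur and Steurer 2014).

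### 3.2. The Pipeline as a Cascade

The upper bounds in (2) are not upward closed constraints. We remove them with the backward tightening of Yang et al., which does not need convexity. Put

$$\underline E_j(u)=\max_r\{\underline H_{jr}+G_{jr}(u)\},\qquad \overline E_j(u)=\min_r\{\overline H_{jr}+G_{jr}(u)\}.$$

Let $I_j$ be the set of $u$ that satisfy the temperature bounds in (2) and $\underline E_j(u)\le\overline E_j(u)$. Define

$$\underline u_j=\min I_j,\qquad \overline u_j=\max\{u\in I_j:\tau_j(u)\le\overline u_{j+1}\},\qquad \overline u_{n+1}=+\infty. \tag{5}$$

For a state $(T,H)$ and an action $(\Delta T,\Delta H)$, let $u=\min\{T+\Delta T,\overline u_j\}$. The next state is

$$T'=\tau_j(u),\qquad H'=\min\{H+\Delta H,\overline E_j(u)\}-G_j(u). \tag{6}$$

There are two exceptions. If $u<\underline u_j$, set $T'=H'=-\infty$. Otherwise, if $H+\Delta H<\underline E_j(u)$, set $H'=-\infty$. A state is permitted if its head is finite.

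**Theorem 1.** *Let Assumption 1 hold. If one of the sets in (5) is empty, or $T_1>\overline u_1$, then (HOP) is infeasible. Otherwise (6) satisfies Assumption 2(i)–(ii), and the actions of any feasible scheme of (HOP) form a feasible control of (6). Conversely, every feasible control of (6) yields a feasible scheme of no greater cost.*

## 4. The Approximation Algorithm and Its Ingredients

### 4.1. The Recursive Algorithm

Our main result is the following.

**Theorem 2.** *Given a monotone cascade and a rational $\varepsilon\in(0,1]$, a deterministic algorithm either correctly reports infeasibility or returns a feasible control of cost at most $(1+\varepsilon)\,\mathrm{OPT}$. It uses*

$$(2A)^{(2d\log n/\varepsilon)^{O(d)}}$$

*operations. States are only evaluated, tested for membership and compared.*

The proof begins with two normalizations, which we assume from now on. The constraints are recorded by one more coordinate, included in $d$, so that feasibility depends only on the final state. The costs are positive integers, and the control to be matched costs at most $K$. The parameters are

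$$h=\lceil\log n\rceil,\quad K=\lceil4n^2/\varepsilon\rceil,\quad \eta=\frac{\varepsilon}{6d(h+1)^3},\quad \lambda=(1+\eta)^{d(h+1)}.$$

They satisfy

$$\lambda^{h(h+1)}\le e^{\varepsilon/6}\le1+\varepsilon/3. \tag{7}$$

An interval $(p,q]$ consists of the stages $p+1,\dots,q$. Its *halves* are $(p,m]$ and $(m,q]$, where $m=\lfloor(p+q)/2\rfloor$.

**Algorithm 1.** Cover$((p,q],s)$ returns a list of controls on $(p,q]$, started from $s$.

1. If $q=p+1$, return all actions of that stage.
2. Call Cover$((p,m],s)$. For each returned control, call Cover on $(m,q]$ from its final state. Form all the resulting concatenations and discard those of cost above $2K$.
3. Apply Theorem 4 below. It replaces each remaining control by a stronger one and assigns it a grid point $\sigma$.
4. For each grid point, keep only the cheapest control assigned to it.

The difficulty lies in step 3. Rounding states down could destroy feasibility, so they must be rounded up, and this must be paid for by strengthening the control.

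### 4.2. A Piercing Bound

We treat one coordinate at a time. A *driven system* on $(p,q]$ has states $(v,y)$ and transitions

$$v_t=g_t(v_{t-1},x_t),\qquad y_t=\varphi_t(v_{t-1},y_{t-1},x_t).$$

The *driver* $v_t$ lies in a partially ordered set with at most $N$ elements, and $y_t$ is a scalar. Both maps are nondecreasing in all arguments, and Assumption 2(iii) holds. Fix the state at time $p$, and define

$$Y(x)=y_q(x),\qquad Y^+(x)=\max\{Y(z):z\ge x,\ c(z)\le(1+\eta)c(x)\}.$$

Thus $[Y(x),Y^+(x)]$ is the range within which $x$ can be cheaply rounded up. We shall show that few points pierce all these intervals.

Consider a family of controls with distinct values of $Y$, and write $x\prec w$ if $Y(x)<Y(w)$. The family is *ordered from $t$* if, for all members $x\prec w$ and all $t\le t'\le q$,

$$v_{t'}(x)=v_{t'}(w)\quad\Longrightarrow\quad y_{t'}(x)<y_{t'}(w).$$

For an integer $k\ge1$, put

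$$P=nNA(k+1),\qquad J=\lceil144\,h\ln P/\eta\rceil,\qquad R=(3n)^J. \tag{8}$$

**Lemma 1.** *Let $X\subseteq\{0,\dots,b-1\}^J$ have density $\rho>0$. For $\xi\in X$, let $\mu_\ell(\xi)$ be the fraction of digits $e$ such that no member of $X$ begins with $(\xi_1,\dots,\xi_{\ell-1},e)$. Then the average of $\sum_{\ell=1}^J\mu_\ell(\xi)$ over $X$ is at most $\ln(1/\rho)$.*

The next lemma says that in a large ordered family a lead can be kept cheaply. Following one leading control could double the cost. We follow a relay of leading controls instead, each chosen to agree locally with our own.

**Lemma 2.** *Let $p\le t<q$, and take $R$ controls of cost at most $k$ that are ordered from $t$. Suppose they share $v_t$, $v_q$, their cost on $(t,q]$, and their last action. Then there are members $x\prec x'$ and a control $z\ge x$ on $(t,q]$ with two properties.*

*(a) On $(t,q]$, the cost of $z$ exceeds that of $x$ by at most $\eta k/2$.*

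*(b) Started at time $t$ from the state of the $\prec$-largest member, $z$ ends with $y_q\ge Y(x')$.*

**Theorem 3.** *If controls of cost $k$ have pairwise disjoint intervals $[Y(x),Y^+(x)]$, their number is less than*

$$2(PR)^{\lceil2/\eta\rceil}=P^{O(h^2/\eta^2)}.$$

Let $S$ be the sum of these bounds over $k\le3K$. For closed intervals, the greedy algorithm finds a piercing set of the same size as a largest disjoint subfamily. Hence $S$ points pierce the intervals of any list of controls of cost at most $3K$.

### 4.3. A Rounding Algorithm

A coordinate can drive the next one only if it takes few values at *every* stage. We achieve this by piercing from the top down.

**Algorithm 2.** Snap$((p,q],\text{start},L)$ returns, for each entry $x$ of the list $L$, a control $z$ and numbers $\gamma_{p+1},\dots,\gamma_q$.

1. For each $x$, compute a control $x^+$ attaining $Y^+(x)$. Pierce the intervals greedily, and choose a piercing point $\gamma(x)\in[Y(x),Y^+(x)]$.
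2. If $q=p+1$, return $z=x^+$ and $\gamma_q=\gamma(x)$.
3. Call Snap on the left halves of the controls $x^+$.
4. Group the entries by the resulting pair $(v_m(z),\gamma_m)$. For each group, call Snap on the right halves of its controls $x^+$, with this pair as the start.
5. Concatenate the outputs and overwrite $\gamma_q$ by $\gamma(x)$.

Applying Algorithm 2 to the coordinates in turn gives the next theorem.

**Theorem 4.** *There is a number $W\ge nAK$ with*

$$\log W\le\big(O(h^3/\eta^2)\big)^d\log(nAK)$$

*for which the following holds. Let $L$ be any list of controls of cost at most $2K$ on $(p,q]$, with a common start. In time polynomial in $|L|$ and $W$, one can compute for each $x\in L$ a control $z\ge x$ and a point $\sigma(x)$ such that*

$$c(z)\le\lambda c(x),\qquad s_q(x)\le\sigma(x)\le s_q(z),$$

*and $\sigma$ takes at most $W$ values.*

The bound $W$ depends neither on the length of the list nor on the transition maps.

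### 4.4. Branching Systems and the Pipeline

The stages may also be the nodes of a rooted tree, each receiving its input state from its parent. This covers branching systems and explicitly given scenario trees.

**Theorem 5.** *Theorem 2 holds for monotone cascades on rooted trees with $n$ nodes.*

Theorems 1 and 2 give the result for the pipeline.

**Corollary 1.** *Let Assumption 1 hold and let $B>0$. One can find a scheme that satisfies (1)–(3) exactly and costs at most $(1+\varepsilon)B$, or certify that no feasible scheme costs at most $B$. The number of operations is $\exp\big((2\log n/\varepsilon)^{O(1)}\big)$ times a polynomial in the number of segments.*

If bounds $0<\underline B\le\mathrm{OPT}\le\overline B$ are known, try $B=\underline B(1+\varepsilon)^i$ for $i=0,1,\dots$. This gives the ratio $(1+\varepsilon)^2$ after $O(1+\varepsilon^{-1}\log(\overline B/\underline B))$ calls.

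## 5. Concluding Remarks

For near-optimal and exactly feasible operation of a heated oil pipeline, convexity is not needed. It is enough that the dynamics preserve order, that influence runs in one direction, and that two actions can be combined for the sum of their prices. The same is true in every fixed dimension.

The result is a complexity statement. Its exponent is large, and we make no claim of practical speed. Three questions remain open. The first is whether the running time can be made polynomial for fixed $d$ and $\varepsilon$; Proposition 2 excludes only the two stronger kinds of scheme. The second is whether Assumption 2(ii) can be dropped. The third concerns friction that increases with temperature, as at the laminar–turbulent transition, which Assumption 1 does not cover.

## Appendix. Proofs

The proofs follow the order of the statements. Theorem 2 uses Theorem 4, which rests only on Lemmas 1 and 2 and Theorem 3.

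### Proof of Proposition 1

The equations (4) are equivalent to

$$T_{in}=\frac{3\theta-2b-2\kappa F(\theta)}{1+2a},\qquad T_{out}=\frac{3a\theta+b+\kappa F(\theta)}{1+2a}.$$

The first expression is an increasing homeomorphism of $\mathbb R$, so $\theta$ is a continuous increasing function of $T_{in}$. Hence $T_{out}$ is continuous and nondecreasing in $T_{in}$, and $F(\theta)$ is continuous and nonincreasing in $T_{in}$. Composing over the segments proves the claim. ∎

### Proof of Proposition 2

Given positive integers $\alpha_1\le\dots\le\alpha_n$, $Q$ and $k$, ask whether some $k$ of the $\alpha_j$ sum to $Q$. This problem is NP-hard, and it is W[1]-hard in the parameter $k$ (Downey and Fellows 1995).

Put $Z=\alpha_n+Q$, $U=\sum_j\alpha_j$, $\omega_j=(Z-\alpha_j)/\alpha_j$ and $\omega_{n+1}=0$. The $\omega_j$ are nonincreasing. Section $j$ has a furnace of capacity $\alpha_j$ and one segment, with

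$$\tau_j(u)=u,\qquad G_j(u)=(\omega_j-\omega_{j+1})(U-u).$$

Start from $T_1=0$ and $H_1=\omega_1U$. Then $T_{n+1}=\sum_j\Delta T_j$ and $H_{n+1}\le\sum_j\omega_j\Delta T_j$, with equality if no head is discarded. Require $T_{n+1}\ge Q$ and $H_{n+1}\ge kZ-Q$, and make all other bounds loose.

A solution of the subset problem gives a scheme of cost $k$. Conversely, suppose a feasible scheme lights a set $E$ of at most $k$ furnaces. Then

$$\sum_{j\in E}\alpha_j\ge Q,\qquad\sum_{j\in E}(Z-\alpha_j)\ge kZ-Q.$$

Adding these gives $|E|=k$ and forces equality in both. A $(1+\frac1{2k})$-approximation therefore decides the subset problem. ∎

### Proof of Theorem 1

The inequality $\underline E_j(u)\le\overline E_j(u)$ means that

$$G_{jr}(u)-G_{jr'}(u)\le\overline H_{jr'}-\underline H_{jr}\qquad\text{for all }r,r'.$$

Each left side is continuous and monotone in $u$. So $I_j$ is a compact interval, possibly empty. The head bounds in (2) say that $\underline E_j(u_j)\le H_j^{out}\le\overline E_j(u_j)$.

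A feasible scheme thus has $u_j\in I_j$, and it has $\tau_j(u_j)\le u_{j+1}$ for $j<n$. Backward induction gives $u_j\in[\underline u_j,\overline u_j]$. Together with $T_1\le u_1$, this proves the infeasibility statement.

The function $\underline E_j$ is nonincreasing. Moreover,

$$H'=\min\Big\{H+\Delta H-G_j(u),\ \min_r\big[\overline H_{jr}-(G_j-G_{jr})(u)\big]\Big\}$$

is nondecreasing in $H+\Delta H$ and in $u$. The temperature $T'$ is nondecreasing in $T+\Delta T$ and does not involve $H$. This gives Assumption 2(i)–(ii).

Run (6) with the actions of a feasible scheme. By induction, the temperatures agree with those of the scheme and the heads are at least as large. Hence the control is feasible.

Conversely, take a feasible control. Let $u_j$ be the values of $u$ in (6), and set $H_j^{out}=\min\{H_j+\Delta H_j,\overline E_j(u_j)\}$. Then $u_j\in I_j$, and (2) and (3) hold. We have $T_1\le\overline u_1$ and $T_{j+1}\le\tau_j(\overline u_j)\le\overline u_{j+1}$. So the actual rise $u_j-T_j$ lies in $[0,\Delta T_j]$. It is admissible and costs no more than $\Delta T_j$. ∎

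### Proof of Theorem 2

*Constraints.* Append the coordinate

$$f_t=\min\{f_{t-1},\mathbf 1[\Phi_t(s_{t-1},x_t)\in\mathcal U_t]\},\qquad f_0=1.$$

Assumption 2 is preserved, and a control is feasible exactly when $f_n=1$.

*Costs.* By Assumption 2(iii), the free actions of a stage, if there are any, have a free upper bound. Testing one control therefore decides whether $\mathrm{OPT}=0$.

Otherwise, suppose the problem is feasible, and let $c^*>0$ be the largest action cost in an optimal control $x^*$. We try all of the at most $nA$ candidates for $c^*$ and return the cheapest feasible control found. If none is found, we report infeasibility.

Put $\delta=\varepsilon c^*/(3n)$, and replace each cost $c$ by $\hat c=\lfloor c/\delta\rfloor+1$. Assumption 2(iii) is preserved. Since $c^*\le\mathrm{OPT}\le nc^*$,

$$\hat c(x^*)\le\mathrm{OPT}/\delta+n\le K,\qquad\delta\,\hat c(x^*)\le(1+\varepsilon/3)\,\mathrm{OPT}.$$

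*Correctness.* We claim the following for $q-p\le2^j$ and $j\le h$. For every control $x$ on $(p,q]$ with $\hat c(x)\le K$, Cover returns some $z$ with

$$s_q(z)\ge s_q(x),\qquad\hat c(z)\le\lambda^j\hat c(x).$$

For one stage this is clear. Otherwise apply the claim to the left half of $x$, obtaining $z'$. Then apply it to the right half of $x$, started from $s_m(z')\ge s_m(x)$. By monotonicity, the concatenation ends at or above $s_q(x)$. It costs at most $\lambda^{j-1}\hat c(x)\le2K$, so it survives step 2.

Step 3 multiplies its cost by at most $\lambda$ and assigns it a point $\sigma\ge s_q(x)$. The control kept for $\sigma$ costs no more and also ends at or above $\sigma$. This proves the claim.

Apply the claim to $x^*$. The resulting $z$ has $f_n=1$, so it is feasible. By (7), its original cost is at most

$$\delta\,\hat c(z)\le(1+\varepsilon/3)^2\,\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}.$$

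*Running time.* Every returned list has at most $W$ entries. Each call makes at most $W+1$ recursive calls and rounds at most $W^2$ controls. The depth is at most $h$, so the total is $W^{O(h)}$. Substituting the parameters gives the stated bound. ∎

### Proof of Lemma 1

Let $\xi$ be uniform on $X$. Given the earlier digits, $\xi_\ell$ has $b(1-\mu_\ell(\xi))$ possible values. The chain rule for entropy gives

$$J\ln b+\ln\rho=\ln|X|\le\sum_\ell\mathbb E\ln\big(b(1-\mu_\ell(\xi))\big)\le J\ln b-\sum_\ell\mathbb E\,\mu_\ell(\xi).\qquad∎$$

### Proof of Lemma 2

Number the members $0,\dots,R-1$ in the order $\prec$. Let $\xi(x)\in\{0,\dots,3n-1\}^J$ be the number of $x$ in base $3n$, with the most significant digit first.

*Windows and colors.* The *windows* are $(t,q]$ and all intervals obtained from it by repeated halving. A window is *internal* if it has at least two stages. There are fewer than $n$ internal windows, and each stage lies in at most $h$ of them. Write $c_I(x)$ for the cost of $x$ on $I$.

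The *color* of a member on an internal window $I$ records:

- its driver states at the start, the midpoint and the end of $I$;
- its costs on the two halves;
- its action on each half that is a single stage.

Each window has at most $N^3(k+1)^2A^2$ colors. So there are at most $P^3$ pairs of an internal window and a color.

*A random choice.* Choose $\ell$ uniformly from $\{1,\dots,J\}$. Choose $x$ uniformly among the members with $\xi_\ell(x)<n$. Independently, choose $e$ uniformly from $\{2n,\dots,3n-1\}$.

The *pool* of a window starting at time $t+i$ consists of the members whose digits begin with

$$(\xi_1(x),\dots,\xi_{\ell-1}(x),\,e-i).$$

Since $0\le i<n$, every pool is nonempty and lies entirely above $x$ in the order $\prec$. A window that starts later has a strictly lower pool. Call an internal window $I$ *blocked* if the pool of one of its halves contains no member with the same color on $I$ as $x$.

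*Blocked windows are cheap.* Fix $I,\ell,x$. Let $\mu_\ell$ refer, as in Lemma 1, to the color class of $x$ on $I$. For each half, $e-i$ is uniform on $n$ of the $3n$ digits. Thus $I$ is blocked with probability at most $6\mu_\ell(\xi(x))$. The restriction $\xi_\ell(x)<n$ increases the expectation of a nonnegative function of a uniform member by a factor of at most 3. Lemma 1 now gives

$$\mathbb E\sum_{I\text{ blocked}}c_I(x)\le\frac{18}{J}\sum_I\sum_X\rho_X\,c_I(X)\ln\frac1{\rho_X}.$$

Here $X$ ranges over the nonempty color classes on $I$, with density $\rho_X$ and common cost $c_I(X)\le k$.

We have $\ln(1/\rho)\le3\ln P+1/(\rho P^3)$ and $\sum_I\sum_X\rho_Xc_I(X)\le hk$. The double sum is therefore at most $3hk\ln P+k\le4hk\ln P$. By (8), we can fix $\ell,x,e$ with

$$\sum_{I\text{ blocked}}c_I(x)\le\eta k/2. \tag{9}$$

*The relay.* A *guide* for a window is a member of its pool that has the same driver states as $x$ at both ends and the same cost on the window. For a single stage, it must also have the same action as $x$. The window $(t,q]$ has a guide by hypothesis. Both halves of an unblocked internal window have guides by definition.

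Starting from $(t,q]$, keep halving unblocked internal windows. This ends with consecutive windows $I_1,\dots,I_M$, each blocked or a single stage. Their guides satisfy

$$w^1\succ w^2\succ\dots\succ w^M\succ x.$$

Put $z=x\vee w^i$ on a blocked $I_i$, and $z=x$ on a single stage. Then $z\ge x$, and $z\ge w^i$ on $I_i$. Property (a) follows from (9) and Assumption 2(iii).

For (b), the state of the largest member at time $t$ dominates that of $w^1$, because the family is ordered and shares $v_t$. Suppose the state of $z$ dominates that of $w^i$ at the start of $I_i$. By monotonicity it does so at the end of $I_i$. If $i<M$, then at that time $w^i$ and $w^{i+1}$ both have the driver state of $x$. As the family is ordered, the state of $w^i$ dominates that of $w^{i+1}$.

By induction, $z$ ends with $y_q\ge Y(w^M)$. Take $x'=w^M$. ∎

### Proof of Theorem 3

Put $\nu=\lceil2/\eta\rceil$, and suppose there are at least $2(PR)^\nu$ such controls.

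*Signatures.* Write $c_{\le t}(x)$ for the cost of $x$ on $(p,t]$. Call stage $t$ *marked* for $x$ if $(c_{\le t-1}(x),c_{\le t}(x)]$ contains a multiple of $k/\nu$. There are at most $\nu$ marked stages. Stage $q$ is marked, because costs are positive. Every run of unmarked stages costs less than $k/\nu\le\eta k/2$.

The *signature* of $x$ lists, for each marked stage $t$, the index $t$, the driver state $v_{t-1}$, the action $x_t$ and the cost on $(t-1,q]$. There are at most $(nNAk+1)^\nu\le P^\nu$ signatures. Hence at least $2R^\nu$ controls share one. Let their marked stages be $t_1<\dots<t_M=q$, and put $t_0=p$.

*Backward induction.* Let $\mathcal F_M$ be this family, which is ordered from $q$. We construct subfamilies $\mathcal F_M\supseteq\dots\supseteq\mathcal F_0$ such that $\mathcal F_i$ is ordered from $t_i$ and $|\mathcal F_i|\ge2R^i$.

Suppose $\mathcal F_i$ is given, with $i\ge1$. Its members share the driver state at time $t_i-1$ and the action at stage $t_i$. They therefore share $v_{t_i}$, and at this stage they all apply the same nondecreasing map to $y$. So $\mathcal F_i$ is also ordered from $t_i-1$.

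Cut $\mathcal F_i$ into blocks of $R$ consecutive members in the order $\prec$, discarding the remainder. The common signature lets us apply Lemma 2 to each block with $t=t_i-1$. Let $\mathcal F_{i-1}$ consist of the members $x$ that the lemma provides, one per block. It has at least $2R^{i-1}$ members.

Suppose $\mathcal F_{i-1}$ is not ordered from $t_{i-1}$. Then it has members $x\prec w$ and a time $t'$, with $t_{i-1}\le t'<t_i-1$, such that

$$v_{t'}(x)=v_{t'}(w),\qquad y_{t'}(x)\ge y_{t'}(w).$$

Define a control $z\ge x$ in three parts:

- on $(p,t']$, use $x$;
- on $(t',t_i-1]$, use $x\vee w$;
- on $(t_i-1,q]$, use the control given by Lemma 2 for the block of $x$.

The middle stages are unmarked, so $c(z)\le k+\eta k/2+\eta k/2$.

At time $t_i-1$ the state of $z$ dominates that of $w$. Since $w$ belongs to a later block and $\mathcal F_i$ is ordered from $t_i-1$, it also dominates the state of the largest member of the block of $x$. Lemma 2(b) and monotonicity give a member $x'\succ x$ with $Y(z)\ge Y(x')$. Then $Y(x')\in[Y(x),Y^+(x)]$, contrary to disjointness. So $\mathcal F_{i-1}$ is ordered from $t_{i-1}$.

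*Conclusion.* The family $\mathcal F_0$ has at least two members and is ordered from $p$. This is impossible, because all controls have the same state at time $p$. ∎

### Proof of Theorem 4

*One coordinate.* Consider Snap on an interval of at most $2^j$ stages, and suppose all costs encountered are at most $3K$. Let $\gamma_p$ be the starting value of $y$. We claim that $z\ge x$, that $c(z)\le(1+\eta)^{j+1}c(x)$, and that

$$y_t(x)\le\gamma_t\le\varphi_t(v_{t-1}(z),\gamma_{t-1},z_t)\qquad(p<t\le q). \tag{10}$$

We also claim that, over the whole list, $\gamma_q$ takes at most $S$ values and each $\gamma_t$ takes at most $(NS)^{j+1}$ values.

For one stage this follows from step 1 and Theorem 3. Otherwise use induction. The left call gives

$$(v_m(z),\gamma_m)\ge(v_m(x^+),y_m(x^+)).$$

So the right call starts at or above the state of $x^+$. Before the overwriting in step 5, (10) therefore holds with $x^+\ge x$ in place of $x$. In particular,

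$$\gamma_q\ge Y(x^+)\ge\gamma(x)\ge Y(x),$$

and overwriting preserves (10).

Each level of recursion multiplies the cost by at most $1+\eta$. Step 4 forms at most $NS$ groups, which gives the bound on the number of values. The claims are proved.

The control $x^+$ is found by a dynamic program over the actions that dominate those of $x$. For every stage, driver state and integer cost, it stores the largest reachable $y$. Each list entry is processed on fewer than $2n$ intervals. So Snap takes time polynomial in $|L|,n,N,A,K$.

*All coordinates.* We construct finite grids $\Gamma_t^1,\dots,\Gamma_t^d$ containing $-\infty$, and controls $x=x^0\le x^1\le\dots\le x^d$ for each list entry. The *rounded dynamics* apply $\Phi_t$ and then round each coordinate down to its grid. By Assumption 2(i)–(ii), their first $i$ coordinates form a self-contained monotone system. We maintain this invariant:

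> At every stage, the first $i$ rounded coordinates under $x^i$ dominate the corresponding exact coordinates under $x$.

Suppose the invariant holds for $i-1$. Take the first $i-1$ rounded coordinates as the driver, which is trivial for $i=1$. Let $y$ follow component $i$ of $\Phi_t$. By monotonicity, $y_t(x^{i-1})\ge s_t^i(x)$.

Apply Snap to the controls $x^{i-1}$, and call its outputs $x^i$. Let $\Gamma_t^i$ consist of $-\infty$ and all returned values $\gamma_t$. By (10) and induction on $t$, the rounded coordinate $i$ under $x^i$ is at least $\gamma_t\ge s_t^i(x)$. The earlier rounded coordinates do not decrease, since $x^i\ge x^{i-1}$. So the invariant holds for $i$.

Take $z=x^d$, and let $\sigma(x)$ be its final rounded state. The invariant gives $s_q(x)\le\sigma(x)$. Rounding down and monotonicity give $\sigma(x)\le s_q(z)$. The total cost factor is at most $\lambda\le4/3$, so all costs do stay below $3K$.

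*Size.* Let $N_i$ be the largest size of $\Gamma_t^1\times\dots\times\Gamma_t^i$, with $N_0=1$, and put $P_i=nN_iA(3K+1)$. In round $i$, Theorem 3 gives $\log S=O(h^2/\eta^2)\log P_{i-1}$. Also

$$N_i\le N_{i-1}\big((N_{i-1}S)^{h+1}+1\big).$$

Hence $\log P_i=O(h^3/\eta^2)\log P_{i-1}$. Let $W$ be the resulting upper bound on $P_d$. ∎

### Proof of Theorem 5

Normalize as in the proof of Theorem 2. Feasibility now means that $f=1$ at every leaf. From each non-leaf node, continue a *heavy path* into a child with the largest subtree. A root-to-leaf path meets at most $h+1$ heavy paths.

To solve a subtree from a given state, run Cover on its top heavy path with two changes.

- In step 1, for each action, recursively solve the side subtrees of that node from the resulting state and attach their controls. Drop the action if one of these calls fails.
- In steps 2 and 4, use total costs, including the attached controls.

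Return the cheapest entry with final $f=1$, and fail if there is none. Step 3 changes only the actions on the heavy path, and only upward. Every state on the path can only increase, so the attached controls remain feasible.

Suppose root-to-leaf paths of the subtree meet at most $\ell$ heavy paths. We show by induction on $\ell$ that every feasible control of cost at most $K$ is matched within the factor $\lambda^{h\ell}$.

The single-stage lists have the factor $\lambda^{h(\ell-1)}$ by induction. The correctness argument for Cover then applies to controls with feasible attachments, since feasibility persists when the starting state is raised. It contributes a further factor $\lambda^h$. By (7), no required entry is discarded, and the final factor is at most $1+\varepsilon/3$.

Each heavy path generates $W^{O(h)}$ calls on side subtrees. The total time is $W^{O(h^2)}$, which has the stated form. ∎

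### Proof of Corollary 1

Compute (5), and stop if Theorem 1 shows infeasibility. Put $\delta=\varepsilon B/(6n)$. At each station take the actions

$$(i,i')\in\{0,\dots,\lceil6n/\varepsilon\rceil\}^2,$$

ordered componentwise, with cost $(i+i')\delta$. Such an action applies (6) with the largest rise affordable for $i\delta$ and the largest head affordable for $i'\delta$. The componentwise maximum gives Assumption 2(iii). Measuring costs in units of $\delta$, we obtain a monotone cascade with $d=2$.

Suppose a feasible scheme costs at most $B$. Round its $2n$ expenditures up to multiples of $\delta$. By Theorem 1 and monotonicity, this gives a feasible control of cost at most $(1+\varepsilon/3)B$.

Theorem 2, with accuracy $\varepsilon/3$, then finds a feasible control of cost at most $(1+\varepsilon)B$. Theorem 1 turns it into a feasible scheme of no greater cost. If no such control is found, no feasible scheme costs at most $B$. ∎
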